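# Testing Border Rank, and Every Bounded Algebraic Minor-Closed Property, Independently of the Tensor Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low rank of a matrix can be tested from a number of entries that does not depend on its size. We ask which notions of tensor rank behave in the same way when the number of modes is also unbounded. Call a property of tensors *minor-closed* if it survives permuting modes, merging modes, applying linear maps to modes, and adding or deleting modes of size one. Call it *bounded* if some matrix lacks it, and *algebraic* if it is defined by polynomial equations in each format. We show:

- Over any field, every bounded algebraic minor-closed property $\mathcal P$ has an adaptive one-sided tester that reads $C_{\mathcal P}\log^2(1/\epsilon)/\epsilon$ entries. The constant $C_{\mathcal P}$ is not explicit, but it depends on neither the order nor the side lengths. For nonempty $\mathcal P$, the dependence on $\epsilon$ is optimal up to the logarithmic factors.
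- In particular, for fixed $d$ this bound holds for border rank at most $d$ over any field, and for asymptotic rank at most $d$ over $\mathbb C$. Over a finite field it holds for every bounded minor-closed property.
- Closure under merging cannot be dropped: testing multilinear rank at most 2 in order $t$ takes $\Omega(t/\log t)$ queries.

The bounds concern queries, not running time.

**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems

**Keywords:** property testing, border rank, asymptotic rank, tensor minors

## 1. INTRODUCTION

A tensor of order $t$ over a field $\mathbb F$ is a function $f:X_1\times\dots\times X_t\to\mathbb F$, where the $X_i$ are finite nonempty sets. The coordinates are called *modes*. A tensor of high order has too many entries to read. Before fitting a low rank model to it, one would like a few evaluations to tell whether such a model exists.

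Property testing makes this precise. A tensor is *$\epsilon$-far* from a property if at least an $\epsilon$-fraction of its entries must be changed to obtain the property. A *one-sided tester* always accepts tensors with the property, and rejects $\epsilon$-far tensors with probability at least $0.99$.

For matrices of rank at most $d$, Krauthgamer and Sasson [11] gave a tester with $O(d^2/\epsilon^2)$ queries. Li, Wang and Woodruff [13] obtained $O(d^2/\epsilon)$ adaptively, by keeping only those random extensions of a submatrix that raise its rank. Balcan, Li, Woodruff and Zhang [2] obtained $\tilde O(d^2/\epsilon)$ non-adaptively.

Matrix rank has many extensions to tensors. The *rank* of $f$ is the least number of products $\prod_i f_i(x_i)$ that sum to $f$. Its *border rank* is at most $d$ if it lies in the Zariski closure of the tensors of rank at most $d$ over $\overline{\mathbb F}$. For example, $x_1+\dots+x_t$ on $\{0,1\}^t$ has rank $t$ but border rank 2. Its *asymptotic rank* is $\lim_n\operatorname{rank}(f^{\boxtimes n})^{1/n}$, where $f^{\boxtimes n}$ is the Kronecker power. The *flattening* of $f$ along a set $S$ of modes is the matrix with rows indexed by $x_S$ and columns by $x_{\bar S}$.

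Testers independent of the order are known for rank one tensors without zero entries, under the name of direct sum tests. See Dinur and Golubev [6], Bogdanov and Prakriya [4], and Westover, Yu and Zheng [17]. For border rank, Draisma and Kuttler [7] proved that equations of degree independent of the order suffice. Their equations are applied to contractions of the tensor, which can involve all of its entries, and they do not address Hamming distance. Results on high rank subtensors [10, 18] concern the rank itself rather than the distance to low rank, and their bounds depend on the order.

This leaves three questions.

1. Can border rank be tested with a number of queries independent of the order and the side lengths?
2. Is there one principle that covers the other extensions of matrix rank too?
3. Can the dependence on $1/\epsilon$ stay close to linear, as in [13]?

**Our Contributions:** A *minor* of a tensor is obtained by a sequence of the following operations:

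- permuting modes;
- merging modes $i,j$ into one mode indexed by $X_i\times X_j$;
- replacing the slices in one mode by a finite list of linear combinations of them;
- adding or deleting a mode of size one.

A property $\mathcal P$ is a class of tensors of all formats. It is *minor-closed* if it contains all minors of its members, and *bounded* if it omits some matrix. It is *algebraic* if its members in each format form the zero set of a family of polynomials. Algebraic minor-closed properties are essentially Snowden's $\Delta$-varieties [15].

THEOREM 1. *Let $\mathcal P$ be a bounded algebraic minor-closed property over any field. There is a constant $C_{\mathcal P}$ such that, for $0<\epsilon\le 1/2$ and tensors of any order and side lengths, $\mathcal P$ has an adaptive one-sided tester making at most $C_{\mathcal P}\log^2(1/\epsilon)/\epsilon$ queries.*

**Results for Particular Ranks:** For fixed $d$, the theorem applies to each of the following properties.

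1. Border rank at most $d$, over any field. Minor operations are linear maps that do not increase rank, so they preserve the Zariski closure as well.
2. Asymptotic rank at most $d$, over $\mathbb C$. Minors pass to Kronecker powers, and Christandl et al. [5] proved that this set is Zariski closed in each format.
3. All flattenings have rank at most $d$, over any field.
4. Over a finite field, $\rho(f)\le d$ for *any* function $\rho$ that equals rank on matrices and does not increase under minors. Here every property is algebraic.

**Results on Optimality:** Every nonempty property covered by Theorem 1 needs $\Omega(1/\epsilon)$ queries. Without closure under merging, the theorem fails (Theorem 2).

The constant $C_{\mathcal P}$ comes from Hilbert's basis theorem followed by an iterated exponential. We make no claim of computational efficiency.

Our algorithm follows the augmentation scheme of [13], with a new potential in place of the rank of a submatrix. Outside a few modes, a tensor with bounded flattening ranks is a product in a small commutative algebra. The potential charges for the dimension of this algebra and for the number of exceptional modes. When random extensions no longer raise it, we repair the input, without accumulating an error for each mode.

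**Paper Outline:** Section 2 constructs the potential. Section 3 gives the algorithm and proves Theorem 1, assuming a lemma on product functions. Section 4 proves that lemma. Section 5 contains the lower bounds.

## 2. A POTENTIAL FOR TENSORS OF BOUNDED FLATTENING RANK

Fix $\mathcal P$ as in Theorem 1. We may assume it is nonempty, so it contains all zero tensors. A matrix of rank $r$ has every matrix of rank at most $r$ as a minor. Hence, for some $d\ge1$, all flattenings of all members of $\mathcal P$ have rank at most $d$. Put $D=d^3$.

We extend a tensor $T:Y_1\times\dots\times Y_m\to\mathbb F$ linearly to formal combinations of indices. For a set $S$ of modes, let $V_S$ be the space of formal combinations of points of $Y_S=\prod_{i\in S}Y_i$, modulo those whose slice is zero. Its dimension is the rank of the flattening along $S$.

Algebras are finite-dimensional, commutative, associative and unital. The linear dual $\mathcal A^*$ of an algebra $\mathcal A$ is a module under $\langle c,b\xi\rangle=\langle bc,\xi\rangle$.

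*Definition 1.* A *presentation* of $T$ consists of an algebra $\mathcal A$ of dimension at most $D$, a set $H$ of *heavy* modes, a map $w:Y_H\to\mathcal A^*$, and maps $A_i:Y_i\to\mathcal A$ for the remaining *light* modes, such that
$$T(y)=\langle1,\tilde T(y)\rangle,\qquad\text{where}\quad \tilde T(y)=\prod_{i\notin H}A_i(y_i)\cdot w(y_H).$$
We call $\tilde T$ the *lift*.

Every tensor has a presentation with all modes heavy. The tensor $\sum_i x_i$ has one with no heavy modes, using $\mathcal A=\mathbb F[z]/(z^2)$ and $A_i(x_i)=1+x_iz$.

The next proof combines a contraction argument in the style of [7] with the commutation idea of Strassen [16].

LEMMA 1. *Every nonzero $T\in\mathcal P$ has a presentation with $|H|\le3d^2$.*

PROOF. Work over an extension $\mathbb F'$ of degree at most $d$ with $|\mathbb F'|>d$. Let the flattening along $P$ have the largest rank, $r\le d$, and let $E$ be its column space.

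For $i\in P$ let $a_i$ be a vector of independent indeterminates. For $I\subseteq P$ let $E_I$ be the kernel of contraction with $(a_i)_{i\in P\setminus I}$ on $E$, taken over the field of rational functions. It is defined without the variables $a_i$, $i\in I$, and it shrinks as $I$ grows.

Suppose $E_I=E_{I\cup\{i\}}$ for all $i\in P\setminus I$. Then the reduced echelon basis of $E_I$ involves no indeterminates. A constant vector whose generic contraction vanishes is zero, so $E_I=0$. Adding modes greedily therefore gives $|I|\le r$ with $E_I=0$.

The contracted matrix has a nonzero $r\times r$ determinant, of degree at most $r$ in each variable. So we can specialize the $a_i$ in $\mathbb F'$ and keep rank $r$. Repeat on the column side. We obtain disjoint sets $I,J$ of size at most $d$, and vectors $a_i$ for all other modes, such that the matrix $T(y_I,a,y_J)$ has rank $r$.

If $S\supseteq I$ is disjoint from $J$, the map $V_I\to V_S$ given by $u\mapsto u\otimes a_{S\setminus I}$ has rank at least $r$. Both spaces have dimension at most $r$, so it is an isomorphism. For $i\notin I\cup J$ define $A_i(y)\in\operatorname{End}(V_I)$ by
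$$u\otimes y=A_i(y)u\otimes a_i\quad\text{in }V_{I\cup\{i\}}.$$
Expanding $u\otimes y_i\otimes y_j$ in the two possible orders shows that operators from different modes commute.

Choose a set $H_0$ of at most $d^2$ modes whose operators span all the others, and put $H=I\cup J\cup H_0$. An operator of a mode outside $H$ is a combination of operators of $H_0$, so it also commutes with the operators of its own mode. The modes outside $H$ thus generate a commutative $\mathbb F'$-algebra $\mathcal A$, with $\dim_{\mathbb F}\mathcal A\le d^3$. Set
$$\langle b,w(y_H)\rangle=T(b\,y_I,\,y_J,\,y_{H_0},\,a_{\bar H}),$$
and compose with an $\mathbb F$-linear projection $\mathbb F'\to\mathbb F$. □

Given $\mathcal A$ and $w$, define
$$T_n(b_1,\dots,b_n,y_H)=\langle b_1\cdots b_n,w(y_H)\rangle,$$
where each $b_j$ ranges over a basis of $\mathcal A$. Substituting $b_{n+1}=1$ shows that $T_n$ is a minor of $T_{n+1}$. The following lemma is our only use of algebraicity.

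LEMMA 2. *For every $e$ there is $k(e)\ge3$ with the following property. If $\dim\mathcal A\le D$, $|H|\le e$ and $T_{k(e)}\in\mathcal P$, then $T_n\in\mathcal P$ for all $n$.*

PROOF. The hypothesis implies $T_1\in\mathcal P$, so the slices of $w$ in each mode span at most $d$ dimensions. Replace them by a spanning list of length $d$. The old and new $T_n$ are minors of each other.

The structure constants of $\mathcal A$ and the entries of $w$ now form a point in one of finitely many affine spaces. The entries of $T_n$ are polynomials in this point, so $T_n\in\mathcal P$ is a system of polynomial equations. By Hilbert's basis theorem, the systems for $n\le k$ imply all the others once $k$ is large. These systems all hold when $T_k\in\mathcal P$. □

We choose weights on widely separated scales, much as Alon and Shapira [1] do for graphs. For $s=D,D-1,\dots,1$ let
$$e_s=3d^2+\sum_{j>s}K_j,\qquad K_s=D\,k(e_s)+1.$$

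*Definition 2.* The *cost* of a presentation is $|H|+\sum_{j\le\dim\mathcal A}K_j$. The *potential* $\Psi(T)$ is the least cost of a presentation of $T$. A presentation attaining it is *optimal*.

By Lemma 1, every nonzero $T\in\mathcal P$ satisfies $\Psi(T)\le\Psi_{\max}:=3d^2+\sum_jK_j$.

For a set $B$ of light modes, let $U_B$ be the linear span of the products $\prod_{i\in B}A_i(y_i)$, with $U_\emptyset=\mathbb F\cdot1$. Call $B$ *spanning* if $U_B=\mathcal A$.

LEMMA 3. *Consider an optimal presentation of a nonzero tensor $T$, with $\dim\mathcal A=s$.*

*(a) For every light mode $i$, the space $U_i$ generates the unit ideal.*

*(b) No nonzero element of $\mathcal A$ annihilates all values of $w$.*

*(c) There are $k(e_s)$ pairwise disjoint spanning sets.*

*(d) If $T\in\mathcal P$, then $T_n\in\mathcal P$ for all $n$.*

PROOF. By optimality, one cannot lower the dimension by making fewer than $K_s$ further modes heavy.

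(a) Suppose $U_i$ lies in a maximal ideal. Its annihilator $\mathfrak a$ is nonzero, since $\mathcal A$ is finite-dimensional. Make $i$ heavy and replace $w$ by $A_iw$, whose values vanish on $\mathfrak a$. This gives a cheaper presentation over $\mathcal A/\mathfrak a$.

(b) Otherwise we could divide $\mathcal A$ by the annihilator of the values of $w$.

(c) Construct the sets in turn. Start from $B=\emptyset$, and add unused light modes as long as one of them increases $\dim U_B$. This takes fewer than $D$ modes. Suppose that it ends with $U_B\ne\mathcal A$. As in linear versions of Kneser's theorem [9], consider the stabilizer
$$\mathcal S=\{b\in\mathcal A:bU_B\subseteq U_B\}.$$
It is a proper subalgebra, because $U_B$ generates the unit ideal.

Let $i$ be an unused light mode, and extend scalars to $\overline{\mathbb F}$. By (a), $U_i$ lies in none of the finitely many maximal ideals, so it contains a unit $u$. Since $\dim U_iU_B\le\dim U_B$, we have $U_iU_B=uU_B$. Thus $u^{-1}U_i\subseteq\mathcal S$, and $U_i\mathcal S=u\mathcal S$ is isomorphic to $\mathcal S$ as an $\mathcal S$-module.

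The Noether–Deuring theorem [12, §19] says that finite-dimensional modules over a finite-dimensional algebra are isomorphic if they become so after a field extension. Hence $U_i\mathcal S=v_i\mathcal S$ for some $v_i$ over $\mathbb F$. Write $A_i=v_iA_i'$ with $A_i'$ taking values in $\mathcal S$.

Make all used modes heavy, absorb the $v_i$ into $w$, and restrict the values of $w$ to $\mathcal S$. At most $Dk(e_s)<K_s$ modes became heavy, a contradiction.

(d) Add the leftover light modes to one spanning set. By (a) it remains spanning. Merging each spanning set and taking combinations of slices shows that $T_{k(e_s)}$ is a minor of $T$. Also $|H|\le e_s$, because $\Psi(T)\le\Psi_{\max}$. Now apply Lemma 2. □

A *model* of $T$ is a pair $(\mathcal A,\tilde T)$ that comes from an optimal presentation, taken up to isomorphism of the algebra.

LEMMA 4. *A nonzero tensor of order $m$ has at most $3^m$ models.*

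PROOF. Take disjoint spanning sets $B_1,B_2,B_3$. We show that $T,B_1,B_2$ determine the model.

By Lemma 3(b), the values of $w$ generate the module $\mathcal A^*$. By Lemma 3(a) and the presence of $B_3$, the product of $w$ with the light factors outside $B_1\cup B_2$ takes values that span $\mathcal A^*$ linearly. So the presentation identifies both $V_{B_1}$ and $V_{B_2}$ with $\mathcal A$.

Consider those $\theta\in\operatorname{End}(V_{B_1})$ for which some $\theta'\in\operatorname{End}(V_{B_2})$ satisfies $T(\theta u,v,\cdot)=T(u,\theta'v,\cdot)$ for all $u,v$. This condition says $\theta(u)v=u\theta'(v)$. Taking $v=1$ shows that these $\theta$ are exactly the multiplications by elements of $\mathcal A$. This recovers $\mathcal A$, and the lift is given by $\langle\theta,\tilde T(y)\rangle=T(\theta y_{B_1},y_{\bar B_1})$. □

## 3. ALGORITHM FOR MINOR-CLOSED PROPERTIES

Let the input be $f:X=X_1\times\dots\times X_t\to\mathbb F$. Where the algorithm of [13] maintains a submatrix, ours maintains a minor.

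A *window* $W=(\mathcal G,Y)$ is a partition $\mathcal G$ of $[t]$ into groups, together with a nonempty set $Y\subseteq X$. The minor $f_W$ has one mode for each group $G$, indexed by $Y|_G=\{y_G:y\in Y\}$. Reading it takes at most $|Y|^{|\mathcal G|}$ queries.

Suppose that $W'$ *extends* $W$, meaning that its partition refines $\mathcal G$ and its point set contains $Y$. A presentation of $f_{W'}$ then *induces* one of $f_W$. A group is declared heavy if it contains a heavy mode, and its light factors are absorbed into $w$. In every other group the factors are multiplied together. The algebra is unchanged and the lift is restricted. Therefore
$$\Psi(f_W)\le\Psi(f_{W'}).\tag{1}$$
If equality holds, an optimal presentation of $f_{W'}$ induces an optimal one of $f_W$, and it has at most one heavy mode in each group of $\mathcal G$. We say that a model of $f_W$ *explains* $W'$ if equality holds in (1) and the model is induced by some optimal presentation of $f_{W'}$.

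*Definition 3.* A *$\lambda$-probe* consists of the following independent choices:

- uniform points $x,x'\in X$;
- uniform subsets $R_1,R_2,R_3\subseteq[t]$;
- a set $S'$ containing each mode independently with probability $1/\lambda$;
- a uniform coloring $\sigma:[t]\to[\lambda]$ and a uniform color $j$, which define $S=\sigma^{-1}(j)$ and $P=\sigma^{-1}(\{1,\dots,j-1\})$.

The six sets $R_1,R_2,R_3,S',S,P$ cut each group into at most 64 nonempty *cells*. The probe extends a window by making the cells the new groups and adding $x,x'$ to $Y$. It *raises a rank* if, for some old group $G$, the flattening along $G$ has larger rank in the extended window.

With $C$ the absolute constant of Lemma 6 below, put
$$\lambda=\lceil C(D^2+\ln(1/\eta))\rceil,\qquad \delta=\frac{\eta}{C\lambda^2}.\tag{2}$$

**Algorithm 1** Tester for $\mathcal P$

1. Query $\lceil6/\epsilon\rceil$ random entries and accept if all are zero. Otherwise let $Y$ consist of one position with a nonzero entry, and let $\mathcal G=\{[t]\}$.
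2. Read $M=f_W$. Reject if $M\notin\mathcal P$.
3. Let $m=|\mathcal G|$ and $\eta=\epsilon/(2mD)$. Draw $\lceil C'/\delta\rceil$ independent $\lambda$-probes and read each of their extended windows.
4. If a probe raises a rank above its current value $r$, choose a nonsingular $(r+1)\times(r+1)$ submatrix of that flattening. Add the positions of its diagonal entries to $Y$, keep $\mathcal G$, and go to Step 2.
5. Accept if some model of $M$ explains all the probes.
6. Choose one unexplained probe for each model. Extend $W$ by all the chosen probes together, and go to Step 2.

The constant $C'$ depends only on $\mathcal P$ and is fixed below.

LEMMA 5. *The number of rounds, $|\mathcal G|$ and $|Y|$ are bounded by constants that depend only on $\mathcal P$, and not on $C'$.*

PROOF. Step 6 increases $\Psi$. Otherwise, by (1), an optimal presentation for the new window would induce optimal presentations for the old window and for every chosen probe. The induced model would then explain the probe chosen against it.

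Step 4 does not decrease $\Psi$, so Step 6 occurs at most $\Psi_{\max}$ times. By Lemma 4, each occurrence adds at most $2\cdot3^m$ points and leaves at most $m\,64^{3^m}$ groups.

While the partition is fixed, Step 4 increases the sum of the flattening ranks along the groups. This sum is at most $md$ when $M\in\mathcal P$. Each such step adds at most $d+1$ points. □

The correctness proof needs the following lemma. We use it now and prove it in Section 4. A module is *faithful* if no nonzero element of the algebra annihilates it.

LEMMA 6. *There is an absolute constant $C$ such that the following holds for $0<\eta<1/2$, with $\lambda,\delta$ as in (2). Let $\dim\mathcal A\le D$, let $N$ be a faithful $\mathcal A$-module, and let $\emptyset\neq G\subseteq[t]$. Let $\psi:X_G\to N$ and $Y\subseteq X_G$ be such that $\psi(Y)$ generates $N$.*

*Suppose that, with probability at least $1-\delta$ over a $\lambda$-probe, there are a cell $Q_*$ of $G$, maps $A_Q$ into $\mathcal A$ for its other cells, and a map $\nu$ into $N$, with*
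$$\psi(z)=\prod_{Q\ne Q_*}A_Q(z_Q)\cdot\nu(z_{Q_*})\tag{3}$$
*for every $z$ that agrees on each cell with some point of $Y\cup\{x_G,x'_G\}$.*

*Then there are $i_0\in G$, maps $c_i:X_i\to\mathcal A$ and a map $n:X_{i_0}\to N$ such that $\psi(z)=\prod_{i\ne i_0}c_i(z_i)\cdot n(z_{i_0})$ on all but a $D\eta$-fraction of $X_G$.*

PROOF OF THEOREM 1. The query bound follows from Lemma 5 and (2). The algorithm always halts, and it rejects only after finding a minor outside $\mathcal P$. So it accepts every member of $\mathcal P$.

Let $f$ be $\epsilon$-far from $\mathcal P$. It is then $\epsilon$-far from zero, so Step 1 accepts with probability at most $e^{-6}$. Call a probe *good* for a model if it raises no rank and the model explains it. By Lemmas 4 and 5 and a union bound, we can choose $C'$ so that, except with probability $0.005$, Step 5 accepts only with a model for which a random probe is good with probability at least $1-\delta$.

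It remains to show that such a model $(\mathcal A,\tilde M)$ cannot exist. We use it to construct a member of $\mathcal P$ close to $f$.

*Describing $f$ through $M$.* For a group $G$ and $z\in X_G$, evaluate $f(z,\cdot)$ at the indices of the other modes of $M$. Let $\alpha_G(z)$ be a formal combination of $Y|_G$ that has this slice, or zero if there is none. Take $\alpha_G(y)=y$ for $y\in Y|_G$. Put
$$\psi_G(z)=\tilde M(\alpha_G(z),\cdot).$$
This is an array with entries in $\mathcal A^*$. It lies in the module $N_G$ generated by $\psi_G(Y|_G)$, which is faithful by Lemma 3(a,b).

Fix a good probe, with extended minor $M'$. The flattening of $M$ along $G$ is a submatrix of that of $M'$, and the two have equal rank. Hence every row index $z$ of the larger one satisfies
$$M'(z,\cdot)=M'(\alpha_G(z),\cdot).\tag{4}$$
Applying this to the point $x$ of the probe, one group at a time, gives
$$f(x)=\big\langle1,\tilde M\big((\alpha_G(x_G))_{G\in\mathcal G}\big)\big\rangle.\tag{5}$$
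So (5) holds for all but a $\delta$-fraction of $x\in X$.

*Factoring each $\psi_G$.* Take an optimal presentation of $M'$ that induces the model. By Lemma 3(c) for the induced presentation, it has a spanning set disjoint from $G$. Multiplication by any $b\in\mathcal A$ can be carried out by changing the argument on that set to a formal combination. Thus each function $z\mapsto\langle b,\tilde M'(z,y)\rangle$ is a linear combination of columns of the flattening of $M'$ along $G$. It follows that (4) also holds for $\tilde M'$.

So $\psi_G(z)$ is a restriction of $\tilde M'(z,\cdot)$. At most one cell of $G$ is heavy, which gives the factorization (3). The map $\nu$ takes values in $N_G$, because $\psi_G$ does and the products of the light factors generate the unit ideal.

By Lemma 6, $\psi_G(z)=\prod_{i\in G\setminus\{i_G\}}c_i(z_i)\cdot n_G(z_{i_G})$ outside a $D\eta$-fraction of $X_G$.

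*Repairing $f$.* Write each $n_G(v)$ as the slice $\tilde M(\hat n_G(v),\cdot)$, where $\hat n_G(v)$ is a combination of $Y|_G$ with coefficients in $\mathcal A$. Extend $\tilde M$ to be $\mathcal A$-multilinear. Its value then depends on each argument only through that argument's slice. Define
$$h(x)=\Big\langle\prod_{G}\prod_{i\in G\setminus\{i_G\}}c_i(x_i),\ \tilde M\big((\hat n_G(x_{i_G}))_G\big)\Big\rangle.$$
By (5), $h$ differs from $f$ on a fraction at most $\delta+mD\eta<\epsilon$.

Finally, take an optimal presentation of $M$ with this lift. By Lemma 3(d), its tensor $T_t$ lies in $\mathcal P$. Assign one of the $t$ algebra modes of $T_t$ to each $i\in[t]$, and proceed as follows.

- If $i$ is not of the form $i_G$, substitute $c_i(x_i)$.
- If $i=i_G$ and $G$ is light, substitute $A_G(\hat n_G(x_i))$, with $A_G$ extended $\mathcal A$-linearly.
- If $i=i_G$ and $G$ is heavy, merge this algebra mode with the mode $G$, and substitute $\hat n_G(x_i)$.

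The result is $h$. So $h$ is a minor of $T_t$ and lies in $\mathcal P$, a contradiction. □

## 4. RECOVERING PRODUCT FUNCTIONS

All implicit constants in this section are absolute.

### 4.1 A Four-Point Test with Zeros

Let $(\Omega,\mu)$ be a finite product probability space. Draw $\omega,\omega'$ independently from $\mu$, and let $R$ be a uniform set of coordinates. Put $\omega^1=(\omega_R,\omega'_{\bar R})$ and $\omega^2=(\omega'_R,\omega_{\bar R})$. We use the product test of Harrow and Montanaro, written in coordinates.

LEMMA 7 ([8, Theorem 1 and Lemma 2]). *Let $u:\Omega\to\mathbb C$ have $\|u\|_2=1$, and suppose that $\mathbb E[u(\omega)u(\omega')\overline{u(\omega^1)u(\omega^2)}]\ge1-\tau$. Then some product function $v=\prod_iv_i(\omega_i)$ satisfies $\|u-v\|_2^2\le\frac{512}{11}\tau$.*

The test in the next lemma was proposed in [6], and optimal direct sum testing over abelian groups is due to [4]. We prove the form we need, which allows zeros.

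LEMMA 8. *Let $\Gamma$ be a multiplicative abelian group, and let $g:\Omega\to\Gamma\cup\{0\}$ be nonzero with probability at least $1/2$. Suppose that $g(\omega)g(\omega')=g(\omega^1)g(\omega^2)$ with probability at least $1-\tau$, where $\tau>0$. Then $g$ agrees with a product of maps $\Omega_i\to\Gamma\cup\{0\}$ with probability $1-O(\tau)$.*

PROOF. We may assume that $\tau$ is small. We repeatedly use that numbers $p_i\in[0,1]$ have product $1-O(\tau)$ exactly when $\sum_i(1-p_i)=O(\tau)$.

*The support is close to a product set.* Let $E$ be the support of $g$. Lemma 7 gives a product $v$ with $\|1_E-v\|_2^2=O(\tau)$. Taking absolute values, assume that all $v_i\ge0$. Let $\pi$ be the product measure proportional to $v^2\mu$. The pointwise bound
$$v^2\min(1,\ln^2v)=O\big(\min(v,|v-1|)^2\big)$$
gives $\mathbb E_\pi\min(1,\ln^2v)=O(\tau)$.

Let $b_i$ be the difference of two independent copies of $\ln v_i$ under $\pi$. For $\theta\in[0,1]$, the numbers $\mathbb E\cos(\theta b_i)$ lie in $[0,1]$, and their product is $\mathbb E\cos(\theta\sum_ib_i)=1-O(\tau)$. Summing their deficits and integrating over $\theta$ yields $\sum_i\mathbb E\min(1,b_i^2)=O(\tau)$.

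So there are constants $r_i>0$ for which the numbers $\tau_i=\mathbb E_\pi\min(1,\ln^2(v_i/r_i))$ sum to $O(\tau)$. Let $Z_i=\{|\ln(v_i/r_i)|\le1\}$ and $Z=\prod_iZ_i$. Then
$$\|v_i-r_i1_{Z_i}\|_2^2=O(\tau_i)\|v_i\|_2^2.$$
Cosines of angles between product functions multiply. Hence the angle between $v$ and $1_Z$ is $O(\sqrt\tau)$, and so is the angle between $1_E$ and $1_Z$. This gives $\mu(E\triangle Z)=O(\tau)$.

*The values are close to a product.* Condition on $Z$ and replace the remaining zeros of $g$ by 1. The test now fails with probability $O(\tau)$. We may assume that $\Gamma$ is finitely generated.

For each character $\chi$ of $\Gamma$, Lemma 7 gives a product $v^\chi$ with $\|\chi(g)-v^\chi\|_2^2=O(\tau)$. We may round its factors to have modulus one, since this at most doubles the pointwise error. Choosing from a countable dense family makes $v^\chi$ measurable in $\chi$.

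The product function $v^\chi v^{\chi'}\overline{v^{\chi\chi'}}$ has mean of modulus $1-O(\tau)$. Taking $\chi,\chi'$ independent and Haar distributed, the numbers
$$\tau_i'=1-\mathbb E_{\chi,\chi'}\Big|\mathbb E_s\,v_i^\chi(s)v_i^{\chi'}(s)\overline{v_i^{\chi\chi'}(s)}\Big|^2$$
therefore sum to $O(\tau)$.

Fix $i$, and let $\varphi_{s,s'}(\chi)=v_i^\chi(s)\overline{v_i^\chi(s')}$. Fourier expansion in $\chi$ gives
$$1-\tau_i'=\mathbb E_{s,s'}\sum_{\gamma\in\Gamma}|\hat\varphi_{s,s'}(\gamma)|^2\operatorname{Re}\hat\varphi_{s,s'}(\gamma),\qquad\sum_\gamma|\hat\varphi_{s,s'}(\gamma)|^2=1.$$
So there are $s'$ and a map $\gamma_i:Z_i\to\Gamma$ with $\mathbb E_s\operatorname{Re}\hat\varphi_{s,s'}(\gamma_i(s))\ge1-\tau'_i$. In particular, $\mathbb E_\chi|\langle v_i^\chi,\chi(\gamma_i)\rangle|\ge1-\tau'_i$.

Let $\gamma=\prod_i\gamma_i$. Multiplying over $i$ and using the triangle inequality for angles gives
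$$\mathbb E_\chi|\langle\chi(g),\chi(\gamma)\rangle|^2\ge1-O(\tau).$$
The left side is the probability that $g/\gamma$ takes the same value at two independent points. So $g/\gamma$ equals one constant with probability $1-O(\tau)$. Absorb this constant into a factor, and extend each $\gamma_i$ by zero. □

### 4.2 Proof of Lemma 6

The case $|G|=1$ is trivial, so let $|G|\ge2$. All sets of modes are understood to be intersected with $G$.

The algebra $\mathcal A$ is a product of at most $D$ local algebras, and $N$ and $\psi$ split accordingly. In a local factor with maximal ideal $\mathfrak m$, we have $\mathfrak m^D=0$ and $N\ne\mathfrak mN$. So we can fix $a\in Y$ with $\psi(a)\notin\mathfrak mN$. Whenever (3) holds, every $A_Q(a_Q)$ is then a unit in this factor, and we normalize it to 1.

**Step 1: locating $i_0$.** We claim that, for some $i_0\in G$, equation (3) holds with $i_0\in Q_*$ with probability $1-O(\delta)$. If $N$ is cyclic, any cell can serve as $Q_*$, and any $i_0$ will do.

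Otherwise, work in a local factor in which $N$ is not cyclic. For $R\subseteq G$, let $\beta(R)=0$ if the elements $\psi(y_R,a_{\bar R})$, $y\in Y$, generate a cyclic module. Let $\beta(R)=1$ if they do not.

Suppose that (3) holds and $R$ is a union of cells. The module just described is $N$ when $Q_*\subseteq R$, and it is $\mathcal A\psi(a)$ otherwise. So $\beta(R)$ indicates whether $Q_*\subseteq R$. With probability at least $1-\delta$ we therefore have, modulo 2,
$$\beta(R_1\triangle R_2)=\beta(R_1)+\beta(R_2),\qquad\beta(\bar R_1)=1+\beta(R_1),$$
$$\beta((R_1\cap R_2)\triangle R_3)=\beta(R_1)\beta(R_2)+\beta(R_3).$$

This is the usual dictatorship test [14]. By the first identity and the linearity theorem [3], there is a set $I$ such that $\beta(R)=|R\cap I|\bmod2$ for all but an $O(\delta)$-fraction of sets $R$. The second identity excludes $I=\emptyset$. If $|I|\ge2$, this parity violates the third identity with probability at least $1/4$, because the discrepancy is a nonzero multilinear quadratic polynomial. So $I=\{i_0\}$.

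Let $Q$ be any of the six sets of the probe, and let $R\in\{R_1,R_2\}$ be independent of it. Both $R$ and $R\triangle Q$ are uniform. Except with probability $O(\delta)$, the bit $\beta(R)+\beta(R\triangle Q)$ indicates both whether $Q_*\subseteq Q$ and whether $i_0\in Q$. This proves the claim.

With $i_0$ fixed, we can treat the local factors separately. It suffices to obtain error $\eta$ when $\mathcal A$ is local.

**Step 2: three identities.** Let $L=G\setminus\{i_0\}$, and let $\Omega=\prod_{i\in L}(X_i\cup\{*\})$ be the space of partial assignments. Under the product measure $\mu$, a coordinate is $*$ with probability $1-1/\lambda$ and is otherwise uniform.

For $\omega\in\Omega$ with domain $B$, let $g(\omega)$ be the unique $b\in\mathcal A$ such that
$$\psi(\omega,y_{\bar B})=b\,\psi(a_B,y_{\bar B})\quad\text{for all }y\in Y.$$
Put $g(\omega)=0$ if there is no unique such $b$. Let $\phi(v,\omega)$ be the value of $\psi$ at the point with $v$ in mode $i_0$, with $\omega$ on $B$, and with $a$ elsewhere.

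Suppose that (3) holds, that $B$ is a union of cells other than $Q_*$, and that $\omega$ agrees on each of them with $x$ or $x'$. Then
$$g(\omega)=\prod_{Q\subseteq B}A_Q(\omega_Q).\tag{6}$$
Indeed, this element satisfies the defining equations. It is the only one, because the elements $\psi(a_B,y_{\bar B})$ generate the faithful module $N$.

Now let $\omega,\omega',\omega^1,\omega^2$ be as in Section 4.1. Let $v\in X_{i_0}$ and $x\in X_G$ be uniform, and let $L_1,\dots,L_\lambda$ be the classes of a uniform coloring of $L$. The identities
$$g(\omega)g(\omega')=g(\omega^1)g(\omega^2),\tag{7}$$
$$g(\omega')\phi(v,\omega)=g(\omega^2)\phi(v,\omega^1),\tag{8}$$
$$\psi(x)=\prod_{j=2}^\lambda g(x_{L_j})\cdot\phi(x_{i_0},x_{L_1})\tag{9}$$
fail with probabilities $O(\delta)$, $O(\lambda\delta)$ and $O(\lambda^2\delta)$, respectively.

For (7) and (8), take $\omega=x_{S\cap L}$, $\omega'=x'_{S'\cap L}$, $R=R_1\cap L$ and $v=x_{i_0}$. Condition the probe on $i_0\notin S\cup S'$ for (7), and on $i_0\in(S\cap R_1)\setminus S'$ for (8). These events have probabilities $\Omega(1)$ and $\Omega(1/\lambda)$. The identities then follow from (3), (6) and Step 1.

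For (9), condition on $\sigma(i_0)=1$ and on a value $j\ge2$. Then (3) and (6) give $\psi(x_{P\cup S},a)=g(x_S)\psi(x_P,a)$, where $a$ fills the remaining modes. These equations telescope to (9). The conditioning events are disjoint and each has probability $\lambda^{-2}$, so the conditional failure probabilities sum to $O(\lambda^2\delta)$.

**Step 3: most values of $g$ are units.** If $\Pr[\psi(x)\ne0]\le\eta$, take $n=0$ and stop. Otherwise condition on $\psi(x)\ne0$. For large $C$, equation (9) still holds with probability at least $0.99$.

When it holds, fewer than $D$ of the factors $g(x_{L_j})$ in it lie in $\mathfrak m$. By symmetry, $g(x_{L_2})$ is a unit with conditional probability at least $0.99-D/(\lambda-1)$.

The conditional law of $x$ has relative entropy at most $\ln(1/\eta)$ with respect to the uniform law. By Shearer's inequality, the law of the partial assignment $x_{L_2}$ has relative entropy at most $\ln(1/\eta)/\lambda\le1/C$ with respect to $\mu$. Pinsker's inequality now shows that $g$ is a unit with $\mu$-probability at least $0.9$.

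Replace the nonunit values of $g$ by zero, which preserves (7), and apply Lemma 8. We obtain a product set $Z=\prod_iZ_i$ with $\mu(Z)\ge0.8$, and a unit-valued product $\kappa=\prod_i\kappa_i$ on $Z$. Outside a set of measure $O(\delta)$, the original $g$ satisfies
$$g=\kappa\ \text{ on }Z,\qquad g\in\mathfrak m\ \text{ off }Z.\tag{10}$$
Since $\mu(Z)>1/\lambda$, every $Z_i$ contains $*$.

Call the values outside $Z_i$ *rare*, and set $\kappa_i=1$ on them. The functions $\bar g=g/\kappa$ and $\bar\phi=\phi/\kappa$ still satisfy (7) and (8).

**Step 4: one rare value.** Suppose that $\omega$ has exactly one rare coordinate $i$, that $i\in R$, and that $\omega'\in Z$. Then $\omega^2\in Z$. So (7) and (10) give $\bar g(\omega)=\bar g(\omega^1)$, outside an event of total probability $O(\delta)$. Given $\omega$, the conditions on $R$ and $\omega'$ have probability at least $0.4$.

Thus, for such $\omega$, resampling a uniform subset of the other coordinates within $Z$ changes $\bar g$ with total probability $O(\delta)$. Resampling a subset and then its complement gives an independent copy of those coordinates. Hence, if $b_i(s)$ is the most likely value of $\bar g$ when the only rare value is $\omega_i=s$, then
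$$\Pr[\omega\text{ has exactly one rare coordinate }i,\text{ and }\bar g(\omega)\ne b_i(\omega_i)]=O(\delta).\tag{11}$$
By (10), we can replace every unit among the $b_i(s)$ by zero and keep (11). So assume that $b_i(s)\in\mathfrak m$ for rare $s$, and put $b_i=1$ on $Z_i$.

The same resampling argument, applied to (8) with $\omega,\omega'\in Z$, gives a map $n_0:X_{i_0}\to N$ with
$$\Pr[\omega\in Z\text{ and }\bar\phi(v,\omega)\ne n_0(v)]=O(\lambda\delta).\tag{12}$$

**Step 5: assembling the product.** Let $u=\prod_{i\in L}\kappa_i(*)^{\lambda-1}$, and define
$$\psi'(x)=\prod_{i\in L}\kappa_i(x_i)b_i(x_i)\cdot u\,n_0(x_{i_0}).$$
Each $x_{L_j}$ has law $\mu$. So, except with probability $O(\lambda^2\delta)$, equation (9) holds and none of the $\lambda$ pieces is an exception to (10), (11) or (12).

Mark the rare coordinates of $x$, or only the first $D$ if there are more. For every $x$, with probability at least $1-D^2/\lambda\ge1/2$, the marked coordinates receive distinct colors other than 1. Suppose that this happens and that no exception occurs.

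If $x$ has fewer than $D$ rare coordinates, substituting in (9) gives $\psi(x)=\psi'(x)$. Otherwise, both (9) and the formula for $\psi'$ contain $D$ factors from $\mathfrak m$, and both values are zero. Therefore
$$\Pr[\psi\ne\psi']=O(\lambda^2\delta)=O(\eta/C),$$
which is at most $\eta$ for large $C$. □

## 5. LOWER BOUNDS

Both bounds in this section hold for adaptive testers with two-sided error at most $1/3$.

### 5.1 Dependence on $\epsilon$

Let $\mathcal P$ be nonempty, bounded and minor-closed, with $d$ as in Section 2. Start from a large zero matrix. Fill a random $(d+1)^2\epsilon$-fraction of its rows with a blow-up of the identity matrix $I_{d+1}$ into equal blocks.

To reach rank $d$, every transversal copy of $I_{d+1}$ must be altered. By averaging, this changes at least a $(d+1)^{-2}$-fraction of the entries in those rows. So the matrix is $\epsilon$-far from $\mathcal P$. Telling it from the zero matrix requires querying one of those rows, which takes $\Omega_d(1/\epsilon)$ queries.

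### 5.2 Properties Not Closed under Merging

A tensor has *multilinear rank at most 2* if its flattening along each single mode has rank at most 2. This property is bounded and algebraic, and it survives every minor operation except merging.

THEOREM 2. *Over any field, testing multilinear rank at most 2 on $[4]^t$ with $\epsilon=1/10$ requires $\Omega(t/\log t)$ queries.*

PROOF. Choose independent uniform maps $h_i:[4]\to\{0,1\}$, and call $(h_i(x_i))_{i\le t}$ the *image* of $x$. Under $\mathcal D_0$, the tensor assigns an independent uniform bit to each image. Under $\mathcal D_1$ we do the same, after replacing $h_{i^*}$ by the identity map for a uniform mode $i^*$.

Every tensor from $\mathcal D_0$ has the property. Under $\mathcal D_1$, the fibers in mode $i^*$ are uniform in $\{0,1\}^4$. They are independent when the other coordinates have different images, and two random choices of those coordinates share an image with probability $(5/8)^{t-1}$. By Chebyshev's inequality, with high probability each of the 16 patterns has frequency $1/16+o(1)$.

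A subspace of dimension 2 contains at most four of these patterns. So the distance to the property is at least $3/16-o(1)$.

Fix a deterministic algorithm with $q$ queries, and draw independent bits $\xi_1,\dots,\xi_q$. Under either distribution, we can answer query $j$ by $\xi_{j'}$, where $j'$ is the first query with the same image. Given the bits, the run is determined by the map $j\mapsto j'$, which has at most $q^q$ possibilities.

Say that a run under $\mathcal D_0$ *exposes* mode $i$ if two of its queries have the same image and differ in that mode. A fixed run that exposes $s$ modes has probability at most $2^{-s}$ over the maps $h_i$. So with probability at least $0.99$, at most $q\log_2q+7$ modes are exposed.

If $i^*$ is not exposed, the runs under the two distributions coincide. The distinguishing advantage is therefore at most $0.01+(q\log_2q+7)/t$, and Yao's principle gives the bound. □
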